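\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{problem}{\bf Problem}
\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{A Short Proof That Sequential Incentive Design Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal wants to steer a myopic agent to a target in a Markov decision process by paying for its actions, and knows only a finite list of candidates for the agent's reward function. Savas, Gupta, and Topcu state that it is PSPACE-hard to decide whether this can be done within a given worst-case expected cost. We give a short proof of their theorem by a direct reduction from quantified satisfiability. The states are the literals of the formula, a start, and a target. There are three actions, and one equation defines all rewards. The lower bound on the cost comes from inspecting a single path. The proof covers every fixed positive integer budget, and a small addition gives hardness for budget $1$ and rewards in $\{-1,0,1\}$.
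\end{abstract}

\section{Introduction}

Suppose that a principal can influence an agent only through payments and is \textit{uncertain about what the agent likes}. A transit operator, for instance, may use fare rebates to guide a commuter to a park-and-ride service without knowing at which stations the commuter is willing to leave the car. A large enough rebate works anywhere. A cheap plan, however, has to lead the commuter past an acceptable station, whichever stations those turn out to be.

Savas, Gupta, and Topcu \cite{SGT} formalize such tasks as the \textit{behavior modification problem} (BMP). The agent moves in a Markov decision process (MDP) and has one of finitely many types, each with its own reward function. The principal must bring every type to a target set with maximum probability, and wants the largest expected payment over all types to be small. The main theorem of \cite{SGT} is that this problem is PSPACE-hard.

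This paper makes two contributions. First, we prove that theorem by a simpler reduction, which is essentially the commuter example. The agent walks through the literals of a quantified Boolean formula. Its type is a clause, and it is willing to exit to the target exactly at the literals of that clause. The only external result we use is the PSPACE-hardness of quantified satisfiability (QSAT). Second, we draw two consequences from the same construction: hardness does not depend on large numbers, and the problem is NP-hard for stationary incentives in deterministic MDPs.

\noindent\textbf{Related Work:} The only earlier argument for the theorem that we know of is in \cite[Appendix B]{SGT}; all our comparisons refer to the arXiv version. It adapts the reduction of Papadimitriou and Tsitsiklis \cite{PT} for partially observable MDPs, in which a clause is hidden from the controller, coin flips set the universal variables, and two copies of the states record whether the clause is already satisfied. We keep the coin flips from \cite{PT} and the use of one type per clause from \cite{SGT}. A chain of states with exits to the target also appears in \cite{SGT}, in a reduction from set cover to a non-adaptive variant of the BMP.

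Treating literals as vertices and clauses as sets to be visited is the basis of the hardness proofs of Fijalkow and Horn \cite{FH} for generalized reachability games and of Randour, Raskin, and Sankur \cite[Lemma 2]{RRS} for MDPs with several targets. The closest construction to ours is that of van der Vegt, Jansen, and Junges \cite[Section 4.2]{VJJ} for multi-environment MDPs. It has one environment per clause, which reaches the target if and only if one of its literals is made true. Recent reductions of this kind for partially observable models can be found in \cite{BPSTJ}.

In these models, the controller selects the actions and cannot pay to escape a bad outcome. In the BMP, the agent selects the actions and any action can be bought. What we add is a choice of rewards under which arbitrary history-dependent payments can be analyzed in a few lines.

\section{Preliminaries}

\noindent\textbf{Notation:} We write $\mathbb{N}:=\{1,2,\ldots\}$ and $[n]:=\{1,\ldots,n\}$. Numbers in problem instances are rational and encoded in binary. The model in this section and the next is that of \cite{SGT}.

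\subsection{Markov decision processes and reachability}

\begin{definition}
An \textit{MDP} $\mathcal{M}=(S,s_1,\mathcal{A},\mathcal{P})$ consists of a finite state set $S$, an initial state $s_1$, a finite action set $\mathcal{A}$, and a distribution $\mathcal{P}(s,a,\cdot)$ of the next state for each $s\in S$ and $a\in\mathcal{A}$.
\end{definition}

The model also permits actions to be unavailable in some states, but our instances do not need this. A state is \textit{absorbing} if no action can leave it. For $B\subseteq S$, let $R_{\max}(\mathcal{M},B)$ be the largest probability of visiting $B$ that any policy achieves.

\subsection{Incentive sequences}

The \textit{information sequence} $I_t$ at stage $t\in\mathbb{N}$ lists the states $s_1,\ldots,s_t$, together with the offers made and the actions taken before stage $t$.

\begin{definition}
An \textit{incentive sequence} $\gamma=(\delta_1,\delta_2,\ldots)$ specifies an offer $\delta_t(I_t,a)\geq0$ for each stage $t$, information sequence $I_t$, and action $a$. It is \textit{stationary} if the offer depends only on $s_t$ and $a$.
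\end{definition}

\section{Problem Statement}

An instance consists of an MDP $\mathcal{M}$, a set $B$ of absorbing target states, and a finite set $\Theta$ of \textit{types} with reward functions $\mathcal{R}_\theta:S\times\mathcal{A}\to\mathbb{R}$. Given $\gamma$, an action $a$ is \textit{optimal} for type $\theta$ at $I_t$ if it maximizes
\begin{align*}
\mathcal{R}_\theta(s_t,a)+\delta_t(I_t,a).
\end{align*}
At each stage, the agent takes an optimal action $A_t$ and is paid $\delta_t(I_t,A_t)$. A \textit{response} of type $\theta$ to $\gamma$ is a choice of one optimal action at every information sequence.

Ties are resolved against the principal \cite[Section V-A]{SGT}. Accordingly, $\gamma$ is \textit{feasible} if every response of every type reaches $B$ with probability $R_{\max}(\mathcal{M},B)$, and its \textit{cost} is
\begin{align*}
J(\gamma):=\max_{\theta\in\Theta}\ \sup_{\pi}\ \mathbb{E}^{\pi}\Bigg[\sum_{t=1}^{\infty}\delta_t(I_t,A_t)\Bigg],
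\end{align*}
where $\pi$ ranges over the responses of type $\theta$ to $\gamma$.

\begin{problem}\label{bmp}
\textbf{(BMP, decision version)} Given an instance and a budget $N\in\mathbb{N}$, decide whether some feasible incentive sequence $\gamma$ has $J(\gamma)\leq N$.
\end{problem}

\section{Summary of the Results}

Table \ref{comparison} compares our reduction with that of \cite{SGT}. Three changes account for the simplification.

First, a type leaves for the target as soon as its clause is satisfied. The MDP then has nothing to remember, so one copy of the states suffices. Second, the next literal is selected directly from the current one, so there are no separate states for variables. Third, the two actions that continue the walk have reward zero for every type. Steering is therefore almost free, and the offers alone determine a walk, without reference to the type. For a false formula, we can fix a bad walk first and choose the type afterwards.

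\begin{table}[t]\centering
\caption{The two reductions for a formula with $n$ variables.}
\label{comparison}
\begin{tabular}{|l||c|c|}
\hline
 & \textbf{Reduction in \cite{SGT}} & \textbf{This paper}\\
\hline\hline
States & $6n+2$ & $2n+2$\\ \hline
Actions & $6$ & $3$\\ \hline
Available actions & vary with the state & all\\ \hline
Clause-dependent rewards & six cases & two cases\\ \hline
Budget & $n$ & any fixed $N$\\ \hline
\end{tabular}
\end{table}

\section{Complexity of Behavior Modification}

\subsection{PSPACE-hardness}

The following result contains \cite[Theorem 1]{SGT}, whether the budget there is read as a constant or as part of the input.

\begin{thm}\label{main}
Problem \ref{bmp} is PSPACE-hard for every fixed $N\in\mathbb{N}$, even for MDPs with three actions and transition probabilities in $\{0,\frac12,1\}$.
\end{thm}

The complete proof is in Appendix \ref{app_main}. If the formula is true, small payments guide every type to a literal at which it exits voluntarily. If the formula is false, some type follows, with probability at least $2^{-n}$, a walk on which its exit has to be bought. A price of $2^nN$ then puts the principal over the budget.

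\begin{remark}\label{gap}
Since the cost is an expectation, the probability of the bad walk cannot be ignored. The argument in \cite{SGT} has budget $n$ and rules out overriding the agent on the ground that doing so costs at least $n+1$. This step fails as written. Take $n=6$ and the false formula $\exists x_1\forall x_2\cdots\exists x_5\forall x_6\,(x_2\vee x_4\vee x_6)$. In the instance built there, three payments of $1+\epsilon$ move the agent through the existential variables. One more payment of $7+\epsilon$, needed with probability at most $1/8$, diverts it to the target. For small $\epsilon$, the cost is below $4$ and hence within the budget. The proof given here thus also closes a gap.
\end{remark}

\subsection{Two consequences}

The price $2^nN$ has polynomially many bits, which is all that Theorem \ref{main} requires. It can nevertheless be avoided, so the BMP remains hard when numbers are written in unary.

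\begin{cor}\label{small}
Problem \ref{bmp} is PSPACE-hard for $N=1$, three actions, transition probabilities in $\{0,\frac12,1\}$, and rewards in $\{-1,0,1\}$.
\end{cor}

The proof, in Appendix \ref{app_cor}, adds a toll that uses up all but an exponentially small part of the budget.

The construction also gives the hardness part of \cite[Theorem 2]{SGT}, which is obtained there by a separate reduction from a traveling salesman problem.

\begin{cor}\label{stationary}
If $\gamma$ is required to be stationary, Problem \ref{bmp} is NP-hard even for deterministic MDPs. This remains true if at most one action per state may receive a positive offer.
\end{cor}

As for memoryless policies in \cite[Theorem 3]{VJJ}, it suffices to omit the universal quantifiers; see Appendix \ref{app_cor}.

\section{Conclusions and Future Directions}

The BMP is PSPACE-hard even when the types differ only in where they are willing to stop. Our argument gives no upper bound on the complexity of the problem. It also does not cover the different model in which each type breaks ties in the principal's favor, since such an agent would steer toward its own clause. Both questions are natural subjects for further work.

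\appendices

\section{}\label{app_main}

This appendix recalls QSAT and proves Theorem \ref{main}.

\begin{definition}
\textbf{(QSAT)} Given $\Phi=Q_1x_1\cdots Q_nx_n\,F$, where $Q_t\in\{\exists,\forall\}$ and $F$ is a nonempty conjunction of clauses, decide whether $\Phi$ is true.
\end{definition}

QSAT is PSPACE-complete \cite{SM}, \cite[Section 19.1]{Pap}. We regard a clause as a set of literals and write $x_t^1:=x_t$ and $x_t^0:=\neg x_t$. As usual, we read $\Phi$ as a game. For $t=1,\ldots,n$ in turn, player $Q_t$ picks $x_t^0$ or $x_t^1$. Player $\exists$ wins if every clause contains a picked literal, and player $\forall$ wins otherwise. By the meaning of the quantifiers, $\exists$ has a winning strategy if $\Phi$ is true, and $\forall$ has one if $\Phi$ is false.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} Let $\Phi$ be a QSAT instance, and let $K>\epsilon>0$ be numbers to be fixed at the end. The states are the $2n$ literals, an initial state $q$, and an absorbing state $g$, with $B:=\{g\}$. Put $L_0:=\{q\}$ and $L_t:=\{x_t^0,x_t^1\}$ for $t\in[n]$. The actions are the two \textit{bits} $0,1$ and the \textit{exit} $e$.

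\textit{Transition function:} The exit leads to $g$ from every state, so $R_{\max}(\mathcal{M},B)=1$. From a state in $L_{t-1}$, where $t\in[n]$, bit $b$ leads to $x_t^b$ if $Q_t=\exists$, and to a uniformly random state of $L_t$ if $Q_t=\forall$. In $L_n$, both bits leave the state unchanged.

\textit{Reward functions:} The types are the clauses $C$ of $F$. Both bits always have reward $0$, and
\begin{align}\label{reward}
\mathcal{R}_C(s,e):=\begin{cases}K&\text{if } s\in C,\\ -K&\text{otherwise.}\end{cases}
\end{align}

\textit{(a) If $\Phi$ is true, some feasible $\gamma$ has $J(\gamma)\leq n\epsilon$.}

Fix a winning strategy of $\exists$. When the agent is in $L_{t-1}$, where $t\in[n]$, offer $\epsilon$ for one bit. If $Q_t=\exists$, this is the bit that the strategy prescribes given the literals visited so far; otherwise, it is $0$. All other offers are zero, so the total payment is at most $n\epsilon$.

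Consider a type $C$. In a state of $C$, its only optimal action is $e$, because $K>\epsilon$. In any other state of $L_0\cup\cdots\cup L_{n-1}$, its only optimal action is the subsidized bit. The agent therefore follows the winning strategy until it visits a literal of $C$. Every play of that strategy contains such a literal, so the agent always reaches $g$.

\textit{(b) If $\Phi$ is false, every feasible $\gamma$ has $J(\gamma)>2^{-n}K$.}

Fix a winning strategy of $\forall$. Starting from $I_1=(q)$, define one infinite walk $I_1,I_2,\ldots$ under the offers of $\gamma$ as follows. At $I_t$, take the bit $b_t$ with the larger offer, with $b_t=0$ in case of a tie. If the next state is random, let the strategy of $\forall$ pick it. The literals on this walk form a play won by $\forall$. Hence, some clause $C$ contains no state of the walk.

Choose a response of type $C$ that takes $b_t$ at $I_t$ whenever $b_t$ is optimal. The walk has at most $n$ random transitions, each of probability $1/2$. If every $b_t$ were optimal, the agent would therefore follow the walk forever, and miss $g$, with probability at least $2^{-n}$. This contradicts feasibility.

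So there is a first stage $t$ at which $b_t$ is not optimal, and the agent arrives at $I_t$ with probability at least $2^{-n}$. The other bit is no better than $b_t$, so the agent takes $e$. Since $s_t\notin C$,
\begin{align*}
-K+\delta_t(I_t,e)>\delta_t(I_t,b_t)\geq0.
\end{align*}
The agent is thus paid more than $K$ with probability at least $2^{-n}$. As all payments are nonnegative, $J(\gamma)>2^{-n}K$.

Finally, set $K:=2^nN$ and $\epsilon:=N/n$. The instance can be written down in polynomial time. By (a) and (b), it has a feasible incentive sequence of cost at most $N$ if and only if $\Phi$ is true. $\Box$

\section{}\label{app_cor}

This appendix derives the two corollaries from statements (a) and (b), which were proved for all $K>\epsilon>0$.

\medskip
\noindent\textbf{Proof of Corollary \ref{small}:} Take the instance of Appendix \ref{app_main} with $K=1$. Add states $c_1,\ldots,c_{n+1}$, a toll state $u$, and an absorbing non-target state $z$. The new initial state is $c_1$. From $c_j$, every action leads to $u$ or $c_{j+1}$ with probability $1/2$ each, where $c_{n+2}:=q$. From $u$, the action $e$ leads to $q$, and both bits lead to $z$. In the new states, as in \eqref{reward}, every type has reward $0$ for the bits and $-1$ for $e$. The maximum probability of reaching $g$ is still $1$. Whatever the agent does, it visits $u$ with probability $1-\eta$, where $\eta:=2^{-(n+1)}$.

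Suppose that $\Phi$ is true, and let $\epsilon:=\eta/(n+1)$. Offer $1+\epsilon$ for $e$ at $u$, and nothing else in the new states. From the arrival at $q$ onward, use the sequence from (a). This is feasible and costs at most
\begin{align*}
(1-\eta)(1+\epsilon)+n\epsilon\leq1-\eta+(n+1)\epsilon=1.
\end{align*}

Suppose that $\Phi$ is false, and let $\gamma$ be feasible. Every response must avoid $z$. So whenever the agent arrives at $u$, it takes $e$ and must be paid at least $1$. These payments contribute at least $1-\eta$ in expectation.

All types have the same rewards at $c_1$, so we may fix a first action $a$ that is optimal for all of them. Under every response that starts with $a$, the same information sequence $I_3$, with states $c_1,u,q$ and actions $a,e$, occurs with probability $1/2$. The offers of $\gamma$ from $I_3$ onward form an incentive sequence $\gamma'$ for the original instance. Every response to $\gamma'$ extends to a response of the same type to $\gamma$ that starts with $a$. Hence, $\gamma'$ is feasible. By (b), some response to $\gamma'$ is paid more than $2^{-n}$ in expectation. Its extension shows that
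\begin{align*}
J(\gamma)>(1-\eta)+\tfrac12\cdot2^{-n}=1.\quad\Box
\end{align*}

\noindent\textbf{Proof of Corollary \ref{stationary}:} When all quantifiers are existential, QSAT is the NP-complete satisfiability problem \cite{Pap}, and the MDP of Appendix \ref{app_main} is deterministic. A satisfying assignment is a winning strategy that ignores earlier moves. The sequence that (a) builds from it is therefore stationary and makes at most one positive offer per state. Statement (b) holds for all feasible sequences, and in particular for the restricted ones. Taking $K=2^nN$ and $\epsilon=N/n$ as before completes the reduction. $\Box$

\end{document}
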